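\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Critical Points on Smooth Varieties:\\
the Polar Degree Bound by Counting Zeros and Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V\subset\C^n$ be a smooth equidimensional variety and $g$ a generic
polynomial of degree $D$. When the projective closure of $V$ is smooth,
Safey El Din and Spaenlehauer bounded the number of critical points of $g$
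on $V$, and the degrees of the associated generic modified polar varieties,
in terms of $D$ and the degrees of the generic polar varieties of $V$.
We give a short elementary proof, which needs no assumption at infinity.
The bound follows from a one-step recurrence, and the recurrence follows
from the fact that a meromorphic function on a compact Riemann surface has
as many zeros as poles.
\end{abstract}

\section{Introduction}

\textbf{Problem statement.}
Let $V\subset\C^n$ be smooth and $d$-equidimensional, let
$g\in\C[X_1,\ldots,X_n]_{\leq D}$ be a polynomial of degree at most $D$,
and let $a=(a_1,\ldots,a_i)\in\C^{i\times n}$ be a list of $i$ vectors.
The \emph{polar variety} $W(a,V)$ and the \emph{modified polar variety}
$W((g,a),V)$ are the critical loci on $V$ of the maps
\[
x\mapsto(a_1\cdot x,\ldots,a_i\cdot x)
\qquad\text{and}\qquad
x\mapsto(g(x),a_1\cdot x,\ldots,a_i\cdot x).
\]
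For $i=0$, the second locus is the set of critical points of $g$ on $V$.
For $1\leq i\leq d+1$, let $\delta_i(V)$ be the degree of $W(a,V)$ for
generic $a$; in particular $\delta_{d+1}(V)=\deg(V)$. The problem is to
bound the degree of $W((g,a),V)$ using only $D$ and these numbers. It was
solved by Safey El Din and Spaenlehauer \cite[Thm.~1]{SS16} when the
projective closure of $V$ is smooth. Our aim is a simpler proof of their
theorem.

\medskip
\textbf{Motivations and prior works.}
The bound governs the cost of the algorithm for computing critical points
in \cite[Sec.~6]{SS16}. It can be much smaller than the bound of Nie and
Ranestad \cite{NR09}, which depends on the degrees of equations for $V$
and comes from the Thom--Porteous formula.

The proof in \cite{SS16} intersects the conormal variety of the projective
closure of $V$ with a determinantal variety in $\P^n\times\P^n$. It
requires the bidegrees of both varieties, the product in the Chow ring,
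and a transversality statement proved by constructing atlases. Such
intersection products were used earlier for the Euclidean distance
\cite[Sec.~5]{DHOST16} and later for $p$-norms \cite{KKS21}, in both cases
under a hypothesis of general position. Another natural route is to apply
the Thom--Porteous formula on a compactification of $V$. This shifts the
work to that formula and to the theory relating polar varieties to Chern
classes \cite{Pie78,MRWW22}.

Our proof deforms $g$ to a linear function and counts the critical points
that go to infinity. This way of counting is familiar from homotopy
continuation \cite{SW05}. The closest arguments we know are those of Maxim
and Tib\u{a}r \cite{MT22,MT23}. They use the fact that the critical points
of $g-\lambda\ell$, for a generic linear form $\ell$, move along a polar
curve, and they count the limits as $\lambda\to0$ by computing orders on
its branches. A lifted polar curve is used for the same limit in
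\cite[Sec.~4]{MRW20}. We use the same pencil and the same curve. What we
add is an estimate at the other end of the pencil, $\lambda\to\infty$,
and the recurrence that it yields.

\medskip
\textbf{Main results.}
We prove the following statement, with the convention $0^0=1$, so that
the bound is $\delta_{i+1}(V)$ when $D=1$.

\begin{theorem}\label{thm:main}
Let $V\subset\C^n$ be a smooth, $d$-equidimensional, Zariski locally
closed set. Let $D\geq1$ and $i\in\{0,\ldots,d\}$. For all $(g,a)$ in a
non-empty Zariski open subset $\Omega_i$ of
$\C[X_1,\ldots,X_n]_{\leq D}\times\C^{i\times n}$,
\[
\deg W((g,a),V)\ \leq\ \sum_{j=i}^{d}\delta_{j+1}(V)\,(D-1)^{j-i}.
\]
\end{theorem}

The theorem of \cite{SS16} is the case where $V$ is closed and has a
smooth projective closure. Theorem~\ref{thm:main} also applies to the
regular locus of any equidimensional algebraic set.

Write $w_i$ for the degree of $W((g,a),V)$ for generic $g$ and
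$a\in\C^{i\times n}$. The proof consists in showing that
\begin{equation}\label{eq:rec}
w_d=\delta_{d+1}(V),\qquad
w_i\ \leq\ \delta_{i+1}(V)+(D-1)\,w_{i+1}\quad(0\leq i<d).
\end{equation}
Here is the idea for $i=0$. For a generic vector $c$, the pairs $(x,t)$
such that $x$ is critical for $c\cdot x+t\,g(x)$ form a curve lying over
$W((g,c),V)$. Each critical point of $g$ gives a pole of the function $t$
on this curve. At a zero of $t$ there are two possibilities. If
$t\,\nabla g(x)$ tends to $0$, then $x$ tends to one of the $\delta_1(V)$
critical points of $c\cdot x$, and the zero is simple. Otherwise $x$ has
a pole, and the order of the zero is at most $D-1$ times the order of that
pole. Since $x$ has at most $w_1$ poles, \eqref{eq:rec} follows.

Apart from basic facts on dimension, degree and curves, recalled in
Section~\ref{ssec:notation}, we use only Sard's theorem and the implicit
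function theorem. No Chow ring, bidegree or characteristic class appears,
and no result of \cite{SS16} is used in the proofs.

\begin{example}\label{ex:segre}
In the example of \cite[Sec.~1]{SS16}, $V\subset\C^8$ consists of the
$3\times3$ matrices of rank one with top left entry $1$, and
$(\delta_1,\ldots,\delta_5)=(1,4,10,12,6)$. For $D=3$, \eqref{eq:rec}
gives in turn
\[
w_4=6,\quad w_3\leq24,\quad w_2\leq58,\quad w_1\leq120,\quad w_0\leq241,
\]
and a cubic with $241$ critical points is reported there.
\end{example}

As in the definitions and the example of \cite{SS16}, our $\delta_j(V)$
are degrees of \emph{affine} polar varieties. They can be smaller than the
polar degrees of the projective closure, which are the bidegrees of its
conormal variety \cite{MRWW22,Goe26}. In Example~\ref{ex:segre} the latter
are $(3,6,12,12,6)$, see \cite[Table~1]{Goe26}, and would give $255$.
The affine bound proved here implies the projective one
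(Remark~\ref{rem:proj}).

\medskip
\textbf{Organization of the paper.}
Section~\ref{sec:prelim} collects standard facts. In
Section~\ref{sec:main}, a linear section reduces \eqref{eq:rec} to a count
of points, which is carried out in Section~\ref{sec:curve}.
Section~\ref{sec:nongeneric}, which is not needed for
Theorem~\ref{thm:main}, treats arbitrary $g$ and $a$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}\label{ssec:notation}

A \emph{variety} is a Zariski locally closed set, possibly reducible. The
degree of a variety in $\C^n$ is the sum of the degrees of the irreducible
components of its closure. The empty set has degree $0$ and counts as
$k$-equidimensional for every $k$. \emph{Generic} means: in some non-empty
Zariski open set. We use the following textbook facts
\cite{Har92,Mum76}.

\medskip
\textbf{Dimension.}
Let $Z$ be a $k$-equidimensional variety. The generic fiber of a
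polynomial map $Z\to\C^m$ is $(k-m)$-equidimensional. If a subset of $Z$
is locally defined by $m$ equations, all its components have dimension at
least $k-m$. For $i\leq d$, the $(i+1)\times d$ matrices of rank at most
$i$ form an irreducible variety of codimension $d-i$.

\medskip
\textbf{Degree.}
If $Z\subset\C^n$ is $k$-equidimensional and $L$ is a generic affine
subspace of codimension $j$, then $Z\cap L$ is $(k-j)$-equidimensional.
It has $\deg Z$ points if $j=k$ and is empty if $j>k$. For every variety
$Z\subset\C^n$ and every affine subspace $L$, one has (see \cite{Hei83})
\begin{equation}\label{eq:section}
\deg(Z\cap L)\leq\deg Z .
\end{equation}

\textbf{Curves.}
A $1$-equidimensional variety $C$ has a \emph{smooth model}. This is a
compact Riemann surface $R$, with one connected component for each
irreducible component of $C$, together with a holomorphic map from the
complement of a finite subset of $R$ \emph{onto} $C$. The map is injective
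outside a finite set, and it pulls back rational functions on $C$ to
meromorphic functions on $R$.

If a meromorphic function on $R$ is not identically equal to $b\in\C$ on
any component, then it takes the value $b$ as many times as it has poles,
both counted with multiplicity. A generic value $b$ is taken only with
multiplicity one.

\subsection{Generic fibers}

The next lemma is classical; we include its proof.

\begin{lemma}\label{lem:cover}
Let $Z\subset\C^N$ be an $m$-equidimensional variety and $\pi:Z\to\C^m$ a
polynomial map. Over some non-empty Zariski open set $U\subset\C^m$, the
map $\pi$ is an unramified holomorphic covering with a constant finite
number of sheets, possibly zero.
\end{lemma}

\begin{proof}
Identify $Z$ with the graph of $\pi$ and let $\overline Z$ be its closure
in $\P^N\times\C^m$. The projection $\overline Z\to\C^m$ is proper. The
complement in $\overline Z$ of the regular locus $\reg(Z)$ has dimension
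less than $m$, so its image is not Zariski dense. By Sard's theorem,
neither is the constructible set of critical values of $\pi$ on $\reg(Z)$.
Choose $U$ disjoint from these two sets. Over the connected set $U$, the
map $\pi$ is a proper local biholomorphism, hence a finite covering.
\end{proof}

\subsection{Critical points and modified polar varieties}

From now on, $V$ and $D$ are as in Theorem~\ref{thm:main}. For $x\in V$,
let $N_xV$ be the orthogonal of the tangent space $T_xV$ for the bilinear
product $u\cdot v=\sum u_kv_k$. Then $\C^n/N_xV$ is the dual of $T_xV$, so
\begin{align*}
W(a,V)&=\{x\in V\mid a_1,\ldots,a_i
   \text{ are linearly dependent modulo }N_xV\},\\
W((g,a),V)&=\{x\in V\mid \nabla g(x),a_1,\ldots,a_i
   \text{ are linearly dependent modulo }N_xV\}.
\end{align*}
For $i=0$, the set $W(a,V)$ is empty. For $0\leq i\leq d$, put
\[
P_i=\C[X_1,\ldots,X_n]_{\leq D}\times\C^{i\times n},\qquad
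I_i=\{(x,q)\in V\times P_i\mid x\in W(q,V)\}.
\]

\begin{lemma}\label{lem:generic}
The variety $I_i$ is $(\dim P_i+i)$-equidimensional. There are an integer
$w_i$ and a non-empty Zariski open set $\Omega_i\subset P_i$ such that
$W(q,V)$ is $i$-equidimensional of degree $w_i$ for all $q\in\Omega_i$.
\end{lemma}

\begin{proof}
In a local frame of the tangent bundle of $V$, the restrictions of
$\nabla g(x),a_1,\ldots,a_i$ to $T_xV$ form an $(i+1)\times d$ matrix. For
fixed $x$, this matrix is a surjective linear function of $q=(g,a)$,
because $D\geq1$. So the map sending $(x,q)$ to the matrix is a
submersion. Locally, $I_i$ is the preimage of the matrices of rank at most
$i$, and hence has pure codimension $d-i$. This proves the first claim,
and shows that the generic fiber $W(q,V)$ of $I_i\to P_i$ is
$i$-equidimensional.

Now apply Lemma~\ref{lem:cover} to the map $(x,q,A)\mapsto(q,A,Ax)$ on
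$I_i\times\C^{i\times n}$. For generic $(q,A,b)$, the set
$W(q,V)\cap\{Ax=b\}$ has a constant number $w_i$ of points. Thus
$\deg W(q,V)=w_i$ for generic $q$.
\end{proof}

When $D=1$, the gradient $\nabla g$ is just one more constant vector. So
the lemma also shows that, for $1\leq k\leq d+1$ and generic
$a\in\C^{k\times n}$, the polar variety $W(a,V)$ is
$(k-1)$-equidimensional of constant degree. This degree is $\delta_k(V)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $M\subset\C^n$ be an $m$-equidimensional variety, and let
$E\subset M\times\C^n$ be an algebraic vector subbundle of rank $n-m$,
with fibers $E_x\subset\C^n$. Thus $E$ is $n$-equidimensional, and the
condition $y\in E_x$ is locally given by $m$ equations, linear in $y$.
For a polynomial map $F:\C^n\to\C^n$ and a vector $c\in\C^n$, put
\begin{gather*}
Z_F=\{x\in M\mid F(x)\in E_x\},\qquad Z_c=\{x\in M\mid c\in E_x\},\\
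\Gamma=\{x\in M\mid F(x)\text{ and }c
   \text{ are linearly dependent modulo }E_x\}.
\end{gather*}
The following count is proved in Section~\ref{sec:curve}.

\begin{proposition}\label{prop:count}
Suppose that the coordinates of $F$ have degree at most $e$, where
$e\geq0$, and that $Z_F$ is finite. Then, for generic $c$, the set $Z_c$
is finite and
\[
\#Z_F\ \leq\ \#Z_c+e\deg\Gamma .
\]
\end{proposition}

We deduce \eqref{eq:rec}. Any $d+1$ vectors are dependent modulo $N_xV$,
so $w_d=\deg V=\delta_{d+1}(V)$. Let $i<d$. By Lemma~\ref{lem:generic} we
can fix $(g,a)\in\Omega_i$ such that $W(a,V)$ is $(i-1)$-equidimensional
and such that, for generic $c\in\C^n$,
\[
\deg W((a,c),V)=\delta_{i+1}(V),\qquad \deg W((g,a,c),V)=w_{i+1}.
\]
Next fix a generic affine subspace $L$ of codimension $i$. It meets
$W((g,a),V)$ in $w_i$ points, it misses $W(a,V)$, and $M=V\cap L$ is
$(d-i)$-equidimensional. Since $L$ misses $W(a,V)$, the spaces
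\[
E_x=N_xV\oplus\Span(a_1,\ldots,a_i),\qquad x\in M,
\]
form a subbundle of rank $n-(d-i)$. For $F=\nabla g$, the definitions give
\[
Z_F=W((g,a),V)\cap L,\qquad
Z_c=W((a,c),V)\cap L,\qquad
\Gamma=W((g,a,c),V)\cap L .
\]
Finally take $c$ generic. Proposition~\ref{prop:count} with $e=D-1$ and
inequality \eqref{eq:section} yield
\[
w_i=\#Z_F\ \leq\ \#Z_c+(D-1)\deg\Gamma
\ \leq\ \delta_{i+1}(V)+(D-1)\,w_{i+1}.
\]
This is \eqref{eq:rec}. Descending induction on $i$ gives
$w_i\leq\sum_{j=i}^d\delta_{j+1}(V)(D-1)^{j-i}$. \qed

\section{Proof of Proposition~\ref{prop:count}}\label{sec:curve}

\subsection{The curve}

We ask two things of $c$, both true generically. First, the projection
$E\to\C^n$, $(x,y)\mapsto y$, is a finite covering near $c$
(Lemma~\ref{lem:cover}). So $r=\#Z_c$ is finite, and over a small ball $B$
around $c$, the set $E$ is the disjoint union of $r$ sheets
\begin{equation}\label{eq:sheets}
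\{(\sigma_k(y),y)\mid y\in B\},\qquad
\sigma_k:B\to\C^n\text{ holomorphic},\quad 1\leq k\leq r.
\end{equation}
Second, the fiber over $c$ of the map $E\times\C\to\C^n$,
$(x,y,t)\mapsto y-tF(x)$, has dimension at most one. Define
\[
C=\{(x,t)\in M\times\P^1\mid c+tF(x)\in E_x\},
\]
where near $t=\infty$ the condition is read as $t^{-1}c+F(x)\in E_x$. The
projection of $C$ to $M$ is $\Gamma$. The fibers of $C$ over $t=0$ and
$t=\infty$ are the finite sets $Z_c$ and $Z_F$. Together with the second
condition on $c$, this gives $\dim C\leq1$, and hence $\dim\Gamma\leq1$.
As $C$ is locally defined by $m$ equations in $M\times\P^1$, it is
$1$-equidimensional.

Let $R$ be the smooth model of $C$. The coordinates $x_1,\ldots,x_n$ and
$t$ are meromorphic functions on $R$, and $t$ is not identically $0$ or
$\infty$ on any component. For $p\in R$, let
\begin{itemize}
\item $\nu(p)$ be the order of the zero of $t$ at $p$, or $0$ if
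$t(p)\neq0$;
\item $\mu(p)$ be the largest order of a pole of $x_1,\ldots,x_n$ at $p$,
or $0$ if none has a pole.
\end{itemize}
Above each point of $Z_F\times\{\infty\}$ there is a pole of $t$. Since
$t$ has as many zeros as poles,
\begin{equation}\label{eq:zeros}
\#Z_F\ \leq\ \sum_{p\in R}\nu(p)
\ \leq\ e\sum_{p\in R}\mu(p)\ +\sum_{p:\ \nu(p)>e\mu(p)}\nu(p).
\end{equation}
It remains to bound the last two sums by $\deg\Gamma$ and $r$,
respectively.

\subsection{The poles of $x$}

Choose a linear form $\ell$ such that $\ell(x)$ has a pole of order
exactly $\mu(p)$ at each of the finitely many points with $\mu(p)>0$. A
generic form will do, as it does not cancel the leading terms. For generic
$b\in\C$, the equation $\ell(x)=b$ then has $\sum_p\mu(p)$ distinct
solutions on $R$, and they map to distinct points $(x,t)$ of $C$ with
$x\notin Z_c$.

These points have distinct $x$, because two points of $C$ with the same
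$x$ force $c\in E_x$. We thus obtain $\sum_p\mu(p)$ points of the finite
set $\Gamma\cap\{\ell=b\}$. By \eqref{eq:section},
\begin{equation}\label{eq:mu}
\sum_{p\in R}\mu(p)\ \leq\ \deg\Gamma .
\end{equation}

\subsection{The remaining zeros of $t$}

Let $p$ satisfy $\nu(p)>e\mu(p)$. The coordinates of $F(x)$ have poles of
order at most $e\mu(p)$ at $p$, so $tF(x)$ vanishes at $p$. On a small
punctured disc around $p$, the point $(x,\,c+tF(x))$ of $E$ therefore lies
over $B$. The punctured disc is connected, so this point stays on one of
the sheets \eqref{eq:sheets}. That is, for some index $k=k(p)$,
\begin{equation}\label{eq:fixed}
x=\sigma_k\bigl(c+tF(x)\bigr)
\end{equation}
near $p$. In particular $(x,t)$ tends to $(\sigma_k(c),0)$ at $p$.

Now regard \eqref{eq:fixed} as an equation in $(x,t)\in\C^n\times\C$. At
$t=0$, the Jacobian matrix of $x-\sigma_k(c+tF(x))$ with respect to $x$ is
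the identity. By the implicit function theorem, for each small $t$ there
is exactly one solution $x$ near $\sigma_k(c)$.

Fix $k$. Near the points $p$ with $k(p)=k$, the function $t$ takes a small
generic value at $\sum_{k(p)=k}\nu(p)$ distinct points of $R$. By the
uniqueness just proved, all of them map to the same point of $C$. The map
to $C$ is injective outside a finite set, so $\sum_{k(p)=k}\nu(p)\leq1$.
Summing over $k$ gives
\begin{equation}\label{eq:nu}
\sum_{p:\ \nu(p)>e\mu(p)}\nu(p)\ \leq\ r=\#Z_c .
\end{equation}
Substituting \eqref{eq:mu} and \eqref{eq:nu} in \eqref{eq:zeros} proves
Proposition~\ref{prop:count}, and with it Theorem~\ref{thm:main}. \qed

\section{Non-generic function}\label{sec:nongeneric}

For components of the expected dimension, genericity can be removed by the
usual deformation argument, as in \cite{NR09} and \cite[Sec.~5]{SS16}.
The radicality hypothesis made in the latter is not needed.

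\begin{proposition}\label{prop:nongeneric}
Let $V$, $D$ and $i$ be as in Theorem~\ref{thm:main}. For every
$q=(g,a)\in P_i$, the union $Y$ of the $i$-dimensional irreducible
components of $W(q,V)$ has degree at most $w_i$. In particular, every
polynomial of degree at most $D$ has at most
$\sum_{j=0}^d\delta_{j+1}(V)(D-1)^j$ isolated critical points on $V$.
\end{proposition}

\begin{proof}
We use two standard properties of a polynomial map $\phi:J\to\C^N$, where
all components of the variety $J$ have dimension at least $N$, at a point
$z$ which is isolated in its fiber. The points near $z$ are also isolated
in their fibers, by semicontinuity of fiber dimension. Moreover, $\phi$
maps every Euclidean neighborhood of $z$ onto a neighborhood of $\phi(z)$
\cite[(3.10)]{Mum76}.

A generic affine subspace $L$ of codimension $i$ meets $Y$ in $\deg Y$
points, none of which lies on a component of $W(q,V)$ of another
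dimension. These points are isolated in the fiber over $q$ of the
projection $J=I_i\cap(L\times P_i)\to P_i$. By Lemma~\ref{lem:generic},
all components of $J$ have dimension at least $\dim P_i$. Hence, for
$q'\in\Omega_i$ close enough to $q$, the set $W(q',V)\cap L$ has at least
$\deg Y$ isolated points. By \eqref{eq:section},
$\deg Y\leq\deg W(q',V)=w_i$.
\end{proof}

\begin{remark}\label{rem:proj}
Theorem~\ref{thm:main} remains true if each $\delta_{j+1}(V)$ is replaced
by the degree of the generic $j$-dimensional polar variety of the
projective closure of $V$, because that degree is at least
$\delta_{j+1}(V)$. This comparison is known; see \cite[Sec.~6]{MRWW22} and
\cite[Thm.~1.4]{Goe26}. It also follows from the above. Let
$\widehat V=\{\lambda(1,x)\mid\lambda\neq0,\ x\in V\}\subset\C^{n+1}$. For
generic $a\in\C^{(j+1)\times n}$, the cone over $W(a,V)$ is
$(j+1)$-equidimensional of degree $\delta_{j+1}(V)$. It is the polar
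variety of $\widehat V$ for the $j+2$ vectors
$(1,0),(0,a_1),\ldots,(0,a_{j+1})$. By Proposition~\ref{prop:nongeneric}
with $D=1$, its degree is at most that of the polar variety of
$\widehat V$ for $j+2$ generic vectors. The latter is an open subset of
the cone over the generic projective polar variety of dimension $j$.
\end{remark}

\end{document}
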